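# Hiding Confounders from the Algorithmic Markov Condition in Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

### Abstract

The algorithmic Markov condition suggests a test for hidden confounding: report a confounder when no factorization of the observed distribution has algorithmically independent factors. We ask how many edges it takes to make this test miss a confounder with $s$ children, in linear Gaussian models with exactly described algebraic parameters. In a faithful one-confounder model whose *mechanisms* are complex and independent, $s-3$ edges never hide the confounder. In contrast, $s-1$ edges can, and so can $s-2$ when $s\le4$. If the individual *parameters* are complex and independent, the least number of edges that can hide it is exactly $\binom{s-1}{2}$. At this threshold we construct a confounded and an unconfounded model with the same observed distribution. Both have independent parameters of arbitrarily high, though very unequal, complexity. Below the threshold, the dependence in every factorization is at least linear in the least parameter complexity, with constants depending on the graph. This bound extends to several confounders, and covers models that impose no equality constraint on the data.

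## 1 INTRODUCTION

Conclusions drawn from observational data can be overturned by a common cause that nobody measured. A criterion that warns us of such causes is valuable, but to rely on it we need to know when it stays silent.

One such criterion comes from the algorithmic Markov condition (AMC), which postulates that causal mechanisms share no information [Janzing and Schölkopf, 2010]. Marginalizing out a confounder tends to place the same parameters in several observed conditionals, so that these become dependent. Kaltenpoth and Vreeken [2023] build a theory of confounder discovery on this idea. They argue that Kolmogorov complexity does not report confounders that are absent, and note that it may miss ones that are present. Their identifiability theorem is a separate result based on covariance constraints. It requires each confounder to have $s\ge4$ children that receive at most $s-4$ further edges.

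In this paper, we ask how far these numbers can be pushed if the goal is to detect confounding and we may use Kolmogorov complexity itself. The answer depends on what is assumed to be complex and independent. For a linear Gaussian model consisting of one confounder and its $s$ children, we obtain the following numbers of edges among the children.

| Complex and independent | Always detected | Can be hidden |
|---|---|---|
| mechanisms (faithful model) | at most $s-3$ | $s-1$, and $s-2$ if $s\le4$ |
| individual parameters | at most $\binom{s-1}{2}-1$ | $\binom{s-1}{2}$ |

Thus, under the AMC as postulated, the budget $s-4$ can be raised by one edge but never by three. With independent parameters it becomes quadratic, and we determine it exactly.

Counting parameters does not give these results. Three pure children of a confounder generate an open set of covariance matrices, yet the confounder is detected. The reason is the sum-product phenomenon: a finite set of numbers cannot be nearly closed under both addition and multiplication. Conversely, a surplus of parameters is no proof that anything is hidden, since one exactly described number can reveal many others. To hide a confounder, we draw each parameter from a finite set that is nearly invariant under everything the earlier parameters can do to it.

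All proofs are in the appendix.

## 2 THEORY

We begin with the model and the strongest sound test that the AMC supports. We then bound the power of this test for independent mechanisms and for independent parameters, and close with a limit on what samples can show.

### 2.1 PROBLEM SETTING

Let $G$ be a DAG over observed variables $X_1,\dots,X_m$ and latent source variables $Z_1,\dots,Z_l$, and let

$$X=A^\top X+B^\top Z+\epsilon,\qquad Z\sim N(0,I),\quad \epsilon\sim N(0,\operatorname{diag}(d)),$$

with $Z$ and $\epsilon$ independent. The *parameters* $\theta$ are the weights $a_{ji}$ of the edges $X_j\to X_i$, the weights $b_{ri}$ of the edges $Z_r\to X_i$, and the variances $d_i>0$. We write $b_i$ if $X_i$ has only one latent parent. The *mechanism* $\theta_i$ consists of $d_i$ and the weights entering $X_i$.

We take the structural assumption of Kaltenpoth and Vreeken [2023], leaving its numbers open.

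**Assumption 1.** *The observed variables are partitioned into nonempty blocks $S_1,\dots,S_l$, and $Z_r$ is a parent of every node in $S_r$.*

Any other edge entering a node of $S_r$, from an observed or a latent variable, is an *extra edge* of $S_r$.

Parameters are real algebraic numbers, encoded as finite objects. We identify a Gaussian distribution with its covariance matrix, and write $K$ for prefix Kolmogorov complexity. Kaltenpoth and Vreeken define $K$ through approximating programs. Our examples hold under that definition too (Appendix A.3), while our lower bounds on dependence are proved for exact descriptions. Constants may depend on the graph and the universal machine, but never on the parameters.

The *defect* of a tuple $(x_1,\dots,x_N)$ is

$$\sum_p K(x_p)-K(x_1,\dots,x_N).$$

We call the tuple *$(k,\delta)$-independent* if its defect is at most $\delta$ and every entry has complexity at least $k$. The AMC says that the mechanisms have small defect. A lower bound $k$ is needed for any detection result, because all factorizations of a simple distribution have small defect.

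### 2.2 THE STRONGEST SOUND TEST

Fix an order of the observed variables. Let $\mu_i$ describe the conditional of $X_i$ given its predecessors, that is, the regression coefficients $\beta_{ji}$ and the residual variance $w_i$. The *gap* of $P(X)$ is

$$\Delta=\min_{\text{orders}}\ \Big(\sum_i K(\mu_i)-K(\mu_1,\dots,\mu_m)\Big).$$

**Proposition 1** (The Gap Is the Strongest Sound Test)**.** *In a linear Gaussian model, $K(P(X))\le K(P(X,Z))+O(1)$. Moreover, up to an additive constant, $\Delta$ is the least defect of the mechanisms of a model without latent variables that generates $P(X)$.*

Theorem 3 of Kaltenpoth and Vreeken [2023] uses the criterion $K(P(X,Z))<K(P(X))$. By the first statement, this cannot hold here by more than a constant. The gap captures the dependence between conditionals that motivates their criterion. If it is large, the AMC excludes every unconfounded explanation. If it is small, such an explanation exists, and no test that is sound under the AMC can report a confounder.

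**Problem Statement.** *Determine the number of extra edges for which*

- *$(k,\delta)$-independence forces $\Delta\ge ck-\delta-C$ with $c>0$, so that confounding is always detected;*
- *there are $(k,O(\log k))$-independent models with $\Delta=O(\log k)$ for all large $k$, so that confounding can be hidden.*

### 2.3 INDEPENDENT MECHANISMS

We first assume only what the AMC postulates. The parameters within one mechanism may be related in any way, and most of them may be simple.

**Theorem 2** (Three Components Expose a Confounder)**.** *Let $l=1$, let Assumption 1 hold with $|S_1|=s$, and let the graph induced on $X$ have at least three connected components. This holds whenever there are at most $s-3$ extra edges. There are constants $c>0$ and $C$ such that every model that is faithful to $G$ and has $(k,\delta)$-independent mechanisms satisfies*

$$\Delta\ge ck-\delta-C.$$

In particular, three pure children suffice. There is little room beyond this.

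**Theorem 3** (Few Edges Hide a Confounder)**.** *In each of the following cases there is a graph with $l=1$ that satisfies Assumption 1 with $|S_1|=s$ and carries, for all large $k$, a faithful model with $(k,O(\log k))$-independent mechanisms and $\Delta=O(\log k)$.*

*(a) $s\ge2$, with $s-1$ extra edges. Here every mechanism has complexity $O(k)$.*

*(b) $2\le s\le4$, with $s-2$ extra edges.*

The graph in (a) is a star. Its complexity lies in the scale of the center and in the weights leaving it, and marginalization merely applies a simple linear map to these. By (b), $s-3$ is the best budget of the form $s-\text{const}$, even if we require $s\ge4$.

### 2.4 INDEPENDENT PARAMETERS

In the star, most weights leaving the confounder are simple. We can exclude this by requiring every single parameter to be complex and independent of the others. This is the algorithmic counterpart of drawing the parameters independently from a prior.

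**Theorem 4** (Detection Below the Threshold)**.** *Let Assumption 1 hold with any $l\ge1$. Suppose each block has $|S_r|\ge3$ and fewer than $\binom{|S_r|-1}{2}$ extra edges. There are constants $c>0$ and $C$ such that every model with $(k,\delta)$-independent parameters satisfies*

$$\Delta\ge ck-\delta-C.$$

The proof has two parts. If the observed conditionals obey a polynomial identity, we turn that identity into shared information. If they obey none, every block has exactly $\binom{s-1}{2}-1=s(s-3)/2$ extra edges, where $s$ is its size. A small gap would then produce more incidences between points and curves than the real plane allows.

One more edge changes the answer. Call $G$ *nearly complete* if its observed nodes have a topological order in which each is a child of all but at most one of the earlier observed nodes in its connected component of $G$. The latent variables may have arbitrary, overlapping sets of children.

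**Theorem 5** (Hiding at the Threshold)**.** *Let $G$ be nearly complete, and let $U$ be a nonempty open set of its parameters. For all large $k$ there are a model on $G$ with rational parameters in $U$ and a model without latent variables such that*

- *both generate the same $P(X)$,*
- *both are faithful and have $(k,O(\log k))$-independent parameters.*

*In particular, $\Delta=O(\log k)$. The constants depend on $G$ and $U$.*

A block with the edges $X_j\to X_i$ for all $j\le i-2$ is nearly complete and has $\binom{s-1}{2}$ extra edges. Hence the budget in Theorem 4 is optimal for every block size. For $s=2$ no edge is needed, so three children are also necessary.

Since $U$ is arbitrary, the hidden confounder can be as strong as we like. We can also complete the observed graph of any model by edges of weight zero. Every linear Gaussian model is therefore a limit of models, on a larger graph, whose confounders are all hidden.

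### 2.5 FINITE SAMPLES

The last edge permitted by Theorem 4 can be costly to exploit from data.

**Proposition 6** (The Last Edge Can Require Exponentially Many Samples)**.** *For every $s\ge3$ there is a one-confounder graph with $s$ children and $s(s-3)/2$ extra edges such that the following holds for all large $k$. There are a model on this graph and a model without latent variables, both with $(k-O(\log k),O(\log k))$-independent parameters of $k+O(1)$ bits each, whose $n$-sample distributions have total variation distance $O(2^{-k}\sqrt n)$.*

The first model has gap $\Omega(k)$ and the second has gap $O(\log k)$, but any test needs $\Omega(4^k)$ samples to separate them. This includes tests based on the Minimum Description Length principle, and it includes the case of three pure children.

## 3 THE MASKING CONSTRUCTION

We now describe the construction behind Theorem 5.

### 3.1 MASKING ONE NUMBER

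Suppose an observed parameter is $y=x+g$ or $y=xg$, where $x$ is a new true parameter and $g$ depends on earlier ones. Suppose also that $g$ lies in a known finite set $T$. We pick $x$ from a finite set $F$ for which $F+T$, respectively $FT$, is larger than $F$ by only a constant factor. Then $y$ costs no more bits than $x$, which leaves no room for information about $g$. Such sets exist by the argument that gives Følner sets in abelian groups [Følner, 1955].

### 3.2 MASKING A NETWORK

Call a map $x\mapsto y$ on $\mathbb R^N$ *triangular* if each $y_p$ equals $x_p+g_p$ or $x_pg_p$. Here $g_p$ is a rational function of $x_1,\dots,x_{p-1}$ over $\mathbb Q$, nonzero in the second case.

**Lemma 7** (Masking)**.** *For every triangular map, every nonempty open $U\subseteq\mathbb R^N$ and all large $k$, there is a rational $x\in U$ such that both $x$ and $y$ are $(k,O(\log k))$-independent.*

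In a nearly complete graph, each edge weight masks the bias in its own regression coefficient, and each noise variance masks the variance contributed by $Z$. One coefficient per node may remain. It is masked multiplicatively by the weights leaving $Z$.

### 3.3 COMPLEXITY

Each set $F$ must absorb all values produced by the earlier sets, so the complexities in our construction grow very quickly along the network. An error term logarithmic in the total description length could exceed $k$. For this reason we prove Theorems 2 and 4 without such a term. The two sides of the threshold then concern the same class of parameters.

## 4 RELATED WORK

Algorithmic independence of causal conditionals was proposed by Janzing and Schölkopf [2010]. Janzing and Steudel [2010] bound the dependence in the anticausal direction of additive noise models. Kaltenpoth and Vreeken [2019, 2023] apply the principle to confounding. We know of no earlier threshold for when it must detect a confounder.

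Closest to the first part of Theorem 4 are Lemeire and Janzing [2013] and Lemeire [2016]. They show that a constraint linking different conditionals violates independence unless the parameters involved have a simple description. We must also handle observed conditionals whose entries determine one another, since our assumptions concern only the true parameters.

Equality constraints and model dimension underlie much of the work on latent Gaussian structure, from tetrads [Silva et al., 2006] to sparsest representations [Asiaee et al., 2026]. For a known graph with one confounder, $s(s-3)/2$ is the parameter-counting bound for finite identifiability [Leung et al., 2016, Corollary 1.2]. Theorem 4 does not assume identifiability, and it includes models with the same dimension as their unconfounded competitor.

With data from several environments, confounding can appear as statistical dependence between mechanisms [Mameche et al., 2024, Karlsson and Krijthe, 2025]. We instead measure the amount of dependence in a single distribution. The map in our Lemma 8(a) is the Matsumoto–Yor map, which does preserve statistical independence for certain continuous laws [Letac and Wesołowski, 2000].

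The counting argument in Lemma 8 is that of Elekes [1997] and Elekes et al. [2000]. Romashchenko [2025] uses incidence bounds to restrict Kolmogorov complexities, as we do in Lemma 11. Lemma 10 is an algorithmic form of the fact that dense point-hyperplane incidence graphs contain large complete bipartite subgraphs [Apfelbaum and Sharir, 2007].

## 5 DISCUSSION AND CONCLUSION

We studied when the AMC must reveal a confounder in an exactly described linear Gaussian model. For one confounder with faithful, complex and independent mechanisms, the budget $s-4$ is within two edges of the best possible. For complex and independent parameters, hiding first becomes possible at $\binom{s-1}{2}$ edges.

These results concern the ideal, uncomputable test, and we did not optimize the constant $c$. For independent mechanisms, we leave open the case of $s-2$ edges with $s\ge5$, as well as interacting confounders. For independent parameters, we have not classified the graphs above the threshold, and we do not settle whether hiding is possible when all parameters have comparable complexity.

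### References

R. Apfelbaum and M. Sharir. Large complete bipartite graphs in incidence graphs of points and hyperplanes. *SIAM J. Discrete Math.*, 21, 2007.

A. Asiaee, S. Pal, J. O'Quinn, and J. P. Long. Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959, 2026.

G. Elekes. On the number of sums and products. *Acta Arith.*, 81, 1997.

G. Elekes, M. B. Nathanson, and I. Z. Ruzsa. Convexity and sumsets. *J. Number Theory*, 83, 2000.

E. Følner. On groups with full Banach mean value. *Math. Scand.*, 3, 1955.

D. Janzing and B. Schölkopf. Causal inference using the algorithmic Markov condition. *IEEE Trans. Inf. Theory*, 56, 2010.

D. Janzing and B. Steudel. Justifying additive noise model-based causal discovery via algorithmic information theory. *Open Syst. Inf. Dyn.*, 17, 2010.

D. Kaltenpoth and J. Vreeken. We are not your real parents: Telling causal from confounded using MDL. In *SDM*, 2019.

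D. Kaltenpoth and J. Vreeken. Causal discovery with hidden confounders using the algorithmic Markov condition. In *UAI*, PMLR 216:1016–1026, 2023.

R. K. A. Karlsson and J. H. Krijthe. Falsification of unconfoundedness by testing independence of causal mechanisms. arXiv:2502.06231, 2025.

J. Lemeire. Conditional independencies under the algorithmic independence of conditionals. *JMLR*, 17(151), 2016.

J. Lemeire and D. Janzing. Replacing causal faithfulness with algorithmic independence of conditionals. *Minds and Machines*, 23, 2013.

G. Letac and J. Wesołowski. An independence property for the product of GIG and gamma laws. *Ann. Probab.*, 28, 2000.

D. Leung, M. Drton, and H. Hara. Identifiability of directed Gaussian graphical models with one latent source. *Electron. J. Stat.*, 10, 2016.

M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 3rd edition, 2008.

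S. Mameche, J. Vreeken, and D. Kaltenpoth. Identifying confounding from causal mechanism shifts. In *AISTATS*, 2024.

J. Pach and M. Sharir. On the number of incidences between points and curves. *Combin. Probab. Comput.*, 7, 1998.

A. Romashchenko. Algebraic barriers to halving algorithmic information quantities in correlated strings. arXiv:2504.14408, 2025.

R. Silva, R. Scheines, C. Glymour, and P. Spirtes. Learning the structure of linear latent variable models. *JMLR*, 7, 2006.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

E. Szemerédi and W. T. Trotter. Extremal problems in discrete geometry. *Combinatorica*, 3, 1983.

## A APPENDIX

### A.1 TOOLS

**Complexity.** We use the following standard facts [Li and Vitányi, 2008]. We have $K(x,K(x))=K(x)+O(1)$. We *define* $K(x\mid y)=K(x,y)-K(y)$, which up to a constant is the usual conditional complexity given $(y,K(y))$. Let $I(x:y\mid z)=K(x\mid z)-K(x\mid y,z)$. With these definitions, the basic Shannon inequalities and data processing under fixed computable maps hold up to additive constants.

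The function $\mathbf m(x)=2^{-K(x)}$ is lower semicomputable and sums to at most one. By the coding theorem, $K(x\mid y)\le-\log\nu(x\mid y)+O(1)$ for every lower semicomputable family of semimeasures $\nu$. In particular, an element of an enumerable set of known size bound $M$ costs $\log M+O(1)$ bits.

Three consequences will be used throughout, each up to an additive constant.

1. If $x$ has defect at most $\delta$, then computable functions of disjoint groups of its entries have defect at most $\delta$.
2. For such $x$ and disjoint index sets $J,J'$, we have $K(x_J\mid x_{J'})\ge\sum_{p\in J}K(x_p)-\delta$.
3. For all $x,y,z$,
$$K(z)\le I(x:y)+K(z\mid x)+K(z\mid y).\tag{1}$$

Given a tolerance $\varepsilon\ge1$, we write $a\lesssim b$ for $a\le b+O(\varepsilon)$, and $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$.

**Incidences.** Between $p$ points and $n$ simple plane curves, any two of which meet at most once, there are $O(p^{2/3}n^{2/3}+p+n)$ incidences [Pach and Sharir, 1998]. For $r\ge2$, the number of lines containing at least $r$ of $p$ given points is $O(p^2/r^3+p/r)$ [Szemerédi and Trotter, 1983].

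**Faithfulness.** The parameters that are unfaithful to a given DAG form the zero set of a nonzero polynomial over $\mathbb Q$ [Spirtes et al., 2000].

**One confounder.** Let $l=1$ and $t_i=b_i/d_i$. For a set $W$ of observed nodes, write $\Sigma_W$ for the covariance of $X_W$, write $X_W\mid Z\sim N(L_WZ,\Gamma_W)$, and put

$$u^W=\Gamma_W^{-1}L_W,\qquad \sigma^W=L_W^\top u^W,\qquad q^W=1/(1+\sigma^W).$$

Then

$$Z\mid X_W\sim N\big(q^W (u^W)^\top X_W,\ q^W\big),\qquad \Sigma_W^{-1}=\Gamma_W^{-1}-q^Wu^W(u^W)^\top,\qquad \Sigma_W^{-1}L_W=q^Wu^W.\tag{2}$$

If $W$ is closed under taking observed parents, expanding the likelihood in $Z$ gives

$$u_j^W=t_j-\sum_{i\in W}a_{ji}t_i,\qquad \sigma^W=\sum_{i\in W}b_it_i.\tag{3}$$

In a topological order, with $W=\{1,\dots,i-1\}$, we have

$$\beta_{ji}=a_{ji}+b_iq^Wu_j^W,\qquad w_i=d_i+b_i^2q^W.\tag{4}$$

All numbers in the next four lemmas are real algebraic.

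**Lemma 8** (Sums and Products)**.** *Consider either of the following settings.*

*(a) $z$ is empty, $x,y>0$, $F=x+y$ and $H=1/y-1/(x+y)$.*

*(b) $z=(v_1,v_2)$, $0<x<\sqrt{v_1}$, $0<y<\sqrt{v_2}$, $F=xy$ and $H=\dfrac{x/(v_1-x^2)}{y/(v_2-y^2)}$.*

*If $I(x:y\mid z)\lesssim0$ and $I(F:H\mid z)\lesssim0$, then $K(x,y\mid z)\lesssim0$.*

*Proof.* Fix $z$. After injective changes of the single coordinates and a reordering, the quadruples $(x,y,F,H)$ have the form

$$(p,\ r,\ p+r,\ f(p)+g(r))$$

with $f$ strictly convex on an interval and $g$ injective. In (a), use $(y,-F,-x,H)$ with $f(p)=1/p$ and $g(r)=1/r$. In (b), take logarithms, so that $f(p)=p-\ln(v_1-e^{2p})$.

Suppose $E$ quadruples have all their entries in a set of size $M$. By Cauchy–Schwarz, there are at least $E^2/M$ triples $(p,r,r')$ for which both $(p,r)$ and $(p,r')$ occur. Each places the point $(p+r,f(p)+g(r'))$ on the translate of the graph of $f$ by $(r,g(r'))$, and this incidence determines the triple. There are at most $M^2$ points and $M^2$ translates. Distinct translates meet at most once, by strict convexity. Thus $E^2/M=O(M^{8/3})$, that is, $E=O(M^{11/6})$.

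By monotonicity, any two of $x,y,F,H$ determine the others given $z$. Let $n_1,\dots,n_4$ be their complexities given $z$, and let $T=K(x,y\mid z)$. Then $n_i+n_j\gtrsim T$ for all $i\ne j$. The hypotheses give $n_1+n_2\lesssim T$ and $n_3+n_4\lesssim T$. Hence all $n_i\approx T/2$.

Choose an integer $n\approx T/2$ such that all four numbers have programs of length at most $n$ given $(z,K(z))$. There are at most $2^n$ such numbers, and we can enumerate them. The count above gives $T\le\frac{11}{6}n+O(\log n)\lesssim\frac{11}{12}T+O(\log n)$. So $T\lesssim0$. □

**Lemma 9** (Genericity)**.** *Let $\theta$ be a $(k,\delta)$-independent tuple of numbers. If a nonzero polynomial $f$ of bounded degree vanishes at $\theta$, then $k\le K(f)+\delta+O(1)$.*

*Proof.* Substitute the entries of $\theta$ into $f$ one at a time, and consider the first entry that turns it into the zero polynomial. This entry is a root of a nonzero univariate polynomial of bounded degree, computable from $f$ and the earlier entries. Its complexity given the earlier entries is thus at most $K(f)+O(1)$. It is also at least $k-\delta-O(1)$. □

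**Lemma 10** (Orthogonal Vectors)**.** *Let $\phi,\psi$ be orthogonal vectors of fixed dimension $D$ with $I(\phi:\psi)\lesssim0$. Then there is a subspace $\mathcal V$ with $\phi\in\mathcal V\subseteq\psi^\perp$ and $K(\mathcal V)\lesssim0$.*

*Proof.* Let $t$ be a positive integer and $\tau=2^{-t}$. The *weight* of a $j$-dimensional subspace is the sum of $\mathbf m(x_1)\cdots\mathbf m(x_j)$ over its ordered bases. Call the subspace *heavy* if its weight exceeds $\tau^j/2$. There are at most $2\tau^{-j}$ heavy subspaces of dimension $j$, and they can be enumerated from $t$. So each has complexity $O(t)$.

Let $\mathcal V$ be the sum of all heavy subspaces of $\psi^\perp$. It is a sum of at most $D$ of them, so $K(\mathcal V)=O(t)$. It is also computable from $\psi$, $t$ and $\dim\mathcal V$.

Choose a subspace $\mathcal U\subseteq\psi^\perp$ of least dimension such that

$$\mathbf m(\psi^\perp\setminus\mathcal U)\le\tau(\dim\psi^\perp-\dim\mathcal U).$$

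One exists, since $\psi^\perp$ qualifies. By minimality, $\mathbf m(\mathcal U\setminus\mathcal U')>\tau$ for every proper subspace $\mathcal U'$ of $\mathcal U$. Choosing basis vectors one after another shows that $\mathcal U$ has weight at least $\tau^{\dim\mathcal U}$. Thus $\mathcal U\subseteq\mathcal V$ and $\mathbf m(\psi^\perp\setminus\mathcal V)\le D\tau$.

The restriction of $\mathbf m/(D\tau)$ to $\psi^\perp\setminus\mathcal V$ is therefore a semimeasure, lower semicomputable from $(\psi,t,\dim\mathcal V)$. On other inputs we stop its enumeration before the mass exceeds one. If $\phi\notin\mathcal V$, the coding theorem gives $I(\phi:\psi)\ge t-O(\log t)$. This is false when $t$ is a sufficiently large constant multiple of $\lceil\varepsilon\rceil$. □

**Lemma 11** (Rich Lines)**.** *Let a point $\xi$ lie on a line $\ell$ in the plane. Let $n$ be a positive integer with $K(n)\lesssim0$, $K(\xi)\lesssim2n$ and $K(\xi\mid\ell)\gtrsim n$. Then $n\lesssim0$ or $K(\ell)\lesssim n$.*

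*Proof.* Let the positive integer $t=O(\varepsilon)$ bound the three errors. The set $\mathcal P$ of points of complexity at most $2n+t$ contains $\xi$, has size at most $2^{2n+t}$, and is enumerable from $n,t$.

If $\ell$ contained at most $r=2^{n-Ct}$ points of $\mathcal P$, we would have $K(\xi\mid\ell)\le n-Ct+t+O(\log(Ct))$. This is less than $n-t$ for a large integer constant $C$. So $\ell$ contains more than $r$ points.

Either $n\le Ct$ or $r\ge2$. In the second case, Szemerédi–Trotter leaves at most $2^{n+O(t)}$ such lines. They are enumerable from $n,t$, so $K(\ell)\le n+O(t)$. □

### A.2 PROOFS

*Proof of Proposition 1.* The covariance of $X$ is a submatrix of that of $(X,Z)$, which gives the first claim. Every order defines a model without latent variables whose mechanisms are the $\mu_i$. Conversely, take any such model and a topological order of its DAG. Its mechanisms equal the $\mu_i$ with some zero coefficients deleted, which changes complexities by $O(1)$. □

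In the proofs of Theorems 2 and 4, we number the observed nodes in an order attaining $\Delta$. We set $\varepsilon=\Delta+\delta+C_0$, with $C_0$ large enough that $\varepsilon\ge1$. Disjoint groups of the $\mu_i$ then have mutual information $\lesssim0$, and it suffices to prove $k\lesssim0$.

*Proof of Theorem 2.* Choose three components $V_1,V_2,V_3$, named so that their last nodes satisfy $i_1<i_2<i_3$. Components are independent given $Z$. Hence $\Gamma_W$ is block diagonal, and $u^W$ restricts to $u^{V_r}$ whenever $V_r\subseteq W$. No entry of any $u^W$ is zero, since by (2) this would make $Z$ conditionally independent of one of its children.

For $r=1,2$, write $u^{V_r}=\tau_re_r$, where $\tau_r>0$ and the first entry of $e_r$ is $\pm1$. Let $Y_r=e_r^\top X_{V_r}$ and $v_r=\operatorname{Var}Y_r$. Then $Y_r\mid Z\sim N(h_rZ,h_r/\tau_r)$ with $h_r=\sigma^{V_r}/\tau_r>0$. Thus

$$\tau_r=h_r/(v_r-h_r^2).\tag{5}$$

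These quantities depend only on the mechanisms in $V_r$. Below we ignore signs, which cost $O(1)$ bits.

*Step 1: $u^{V_1}$ and $u^{V_2}$ are simple.* The conditional $\mu_{i_3}$ determines the last row of $\Sigma_W^{-1}$ for $W=\{1,\dots,i_3\}$. By (2), its part on $V_1\cup V_2$ is a nonzero multiple of $(\tau_1e_1,\tau_2e_2)$. So $\mu_{i_3}$ determines $e_1$, $e_2$ and $\rho=\tau_1/\tau_2$.

The earlier conditionals determine $\Sigma_{V_1\cup V_2}$. Its off-diagonal block $L_{V_1}L_{V_2}^\top$ gives the directions of $L_{V_1}$ and $L_{V_2}$, and hence $e_1,e_2$ by (2). The same matrix then gives $z=(v_1,v_2)$ and $h_1h_2=\operatorname{Cov}(Y_1,Y_2)$. By (1) and data processing,

$$K(e_1,e_2)\lesssim0,\qquad I(\rho:z)\lesssim0,\qquad I(\rho:h_1h_2\mid z)\lesssim0.$$

Independence of the mechanisms gives $I(h_1,v_1:h_2,v_2)\lesssim0$, and therefore $I(h_1:h_2\mid z)\lesssim0$. By (5), Lemma 8(b) applies. It yields $K(\rho\mid z)\lesssim0$, so $K(\rho)\lesssim0$. Finally, $K(\tau_1)\lesssim K(\tau_1\mid\tau_2)\lesssim K(\rho)$, and likewise for $\tau_2$. Hence $K(u^{V_1},u^{V_2})\lesssim0$.

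*Step 2: a posterior variance is simple.* Put $j=i_2$, $W=\{1,\dots,j-1\}$ and $W'=W\cup\{j\}$. We compute $q^W$ in two ways, using $u^{V_1}$ and $u^{V_2}$ in both.

First, $\mu_j$ gives the last row of $\Sigma_{W'}^{-1}$. Its part on $V_1$ is $-q^{W'}u_j^{V_2}u^{V_1}$, which gives $q^{W'}$. By the law of total variance,

$$q^W=q^{W'}+(q^{W'}u_j^{V_2})^2w_j.$$

Second, the earlier conditionals give $\Sigma_W$, and thus $v_1$. We obtain $h_1$ from (5), then $\sigma^{V_1}=h_1\tau_1$, and then $L_{V_1}$ from (2). For $i\in W\setminus V_1$ we have $L_i=\operatorname{Cov}(X_i,Y_1)/h_1$. This gives $q^W=1-L_W^\top\Sigma_W^{-1}L_W$.

By (1), $K(q^W)\lesssim0$.

*Step 3: a mechanism is simple.* Let $i\in V_1$ have no observed parent. By (3),

$$u_i^{V_1}=t_i-\sum_{p\in V_1}a_{ip}t_p,\qquad 1/q^W=1+\sigma^{W\setminus V_1}+\sum_{p\in V_1}b_pt_p.$$

So $u^{V_1}$, $q^W$ and the mechanisms other than $\theta_i$ determine $t_i\ne0$ and $b_it_i$. These determine $\theta_i=(b_i,d_i)$. Independence of the mechanisms gives $k\le K(\theta_i)\lesssim0$. □

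*Proof of Theorem 3.* (a) Take the edges $X_1\to X_i$ for $i\ge2$, and start from a faithful rational parameter vector. Keep $\sigma=b_1^2/d_1$ and all $b_i,d_i$ with $i\ge2$ fixed. Vary $x_1=t_1$ and $x_i=a_{1i}$ in a small rational cube on which the model stays faithful. Thus $b_1=\sigma/x_1$ and $d_1=\sigma/x_1^2$, and $\theta_i$ and $x_i$ determine each other.

By (3) and (4), $\mu_1$ is a function of $y_1=x_1$. For $i\ge2$, the only entry of $\mu_i$ that varies is

$$y_i=\beta_{1i}=x_i+b_iq^{\{1,\dots,i-1\}}\Big(x_1-\sum_{1<j<i}t_jx_j\Big).$$

All $q$ here are fixed, so $x\mapsto y$ is a fixed invertible rational linear map.

The cube contains $\Omega(2^{2ks})$ points of the grid $2^{-2k}\mathbb Z^s$. Choose one with $K(x)\ge2ks-O(1)$. Every $x_i$ and $y_i$ has complexity at most $2k+O(\log k)$, and $K(y)=K(x)+O(1)$. So both tuples are $(k,O(\log k))$-independent for large $k$, which proves (a).

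(b) For $s=2,3$ we have $s-2=\binom{s-1}{2}$, and Theorem 5 applies. For $s=4$, take $X_1\to X_2$ and $X_3\to X_4$, and set

$$b_1=d_1,\qquad a_{12}=\lambda-1,\qquad b_2=\lambda/\nu,\qquad d_2=\lambda^2/\nu.$$

By (3), $u^{\{1,2\}}=(1,1)/\lambda$. Any faithful model takes this form after we rescale $X_1$ to make $t_1=1$, and $X_2$ to make the two entries of $u^{\{1,2\}}$ equal. So the family is faithful on a nonempty open set of

$$x=(d_1,\nu,\lambda,b_3,d_3,b_4,a_{34},d_4).$$

With $q=1/(1+d_1)$, (4) gives

$$\beta_{12}+1=\lambda(1+q/\nu),\qquad w_2=\frac{(\beta_{12}+1)^2}{\nu+q},\qquad \beta_{13}=\beta_{23},\qquad\beta_{14}=\beta_{24}.$$

Also by (4), the map from $x$ to

$$y=(d_1,\ \nu+q,\ \beta_{12}+1,\ \beta_{13},\ w_3,\ \beta_{14},\ \beta_{34},\ w_4)$$

is triangular. The mechanisms are equivalent to disjoint groups of entries of $x$, and the $\mu_i$ are functions of disjoint groups of entries of $y$. Lemma 7 completes the proof. □

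*Proof of Theorem 4.* Regard the entries of the $\mu_i$ as elements of the field $\mathbb Q(\theta)$ of rational functions, and discard those that are identically zero. Algebraic dependence refers to these functions, while $K$ refers to their values at the given parameters.

By Lemma 9, either $k\lesssim0$ or none of the finitely many fixed nonzero polynomials used below vanishes at these parameters. Assume the latter. In particular, if a fixed function $y$ is algebraic over $\mathbb Q(x)$ for a fixed tuple $x$, then $K(y\mid x)=O(1)$.

*Step 1: the entries are algebraically dependent.* Let $i$ be minimal such that the entries of $\mu_1,\dots,\mu_i$ satisfy a nontrivial polynomial identity over $\mathbb Q$. Write it as

$$\langle\phi(\mu_i),\psi(\mu_1,\dots,\mu_{i-1})\rangle=0,$$

where $\phi$ lists distinct monomials. By minimality, $\psi$ is not the zero function, so its value is nonzero. Lemma 10 places $\phi$ in a proper subspace of complexity $\lesssim0$. Hence $g(\mu_i)=0$ for a nonzero polynomial $g$ of bounded degree with $K(g)\lesssim0$.

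The model is closed under the rescalings $X_j\mapsto\lambda_jX_j$. They multiply $\beta_{ji}$ by $\lambda_i/\lambda_j$ and $w_i$ by $\lambda_i^2$, so the range of $\mu_i$ has nonempty interior. Thus $g\circ\mu_i$ is a nonzero rational function of $\theta$. Applying Lemma 9 to its numerator gives $k\lesssim0$.

*Step 2: structure of the remaining case.* Now let the entries be algebraically independent. If $j<i$ lie in the same block, then $\beta_{ji}$ is not identically zero, as (4) shows when all extra edges have weight zero. The number of entries is therefore at least

$$m+\sum_r\binom{|S_r|}{2}=2m+\sum_r\frac{|S_r|(|S_r|-3)}{2}.$$

By hypothesis, this is at least the number of parameters. Algebraic independence forces equality throughout, with two consequences.

First, all coefficients between different blocks vanish identically, so the blocks are always independent. An extra edge from another block or its confounder would create a positive covariance when all parameters are positive. So there is no such edge.

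Second, every parameter is algebraic over $\mathbb Q(v,R)$, where $v=\mu_1=\operatorname{Var}X_1$ and $R=(\mu_2,\dots,\mu_m)$.

Note that $v$ is transcendental over $\mathbb Q(R)$ and that $I(v:R)\lesssim0$. The tuple $R$ describes the law of $X$ given $X_1$. Hence

$$\Sigma=v\gamma\gamma^\top+\Psi,\qquad\gamma_j=\Sigma_{1j}/v,\tag{6}$$

where $\gamma$ and $\Psi$ have entries in $\mathbb Q(R)$. From now on, $Z$ denotes the confounder of $X_1$.

*Step 3: $X_1$ has no observed parent.* Here $v=b_1^2+d_1$. Put $\kappa=1/d_1-1/v$ and $h=\sqrt{d_1/v}$. For $b_1>0$ we can write

$$Z=h(\sqrt\kappa\,X_1+Z'),$$

with $Z'$ standard normal and independent of $X_1$. So $R$ depends on $b_1$, $d_1$ and the other weights $b_i$ leaving $Z$ only through $\kappa$ and the products $hb_i$.

For any $v'>0$, set $1/d_1'=\kappa+1/v'$ and $b_1'=\sqrt{v'-d_1'}$, and rescale the other $b_i$ to preserve these products. This changes $v$ to $v'$ and fixes $(R,\kappa)$. Thus $v$ is not algebraic over $\mathbb Q(R,\kappa)$. Since $\kappa$ is algebraic over $\mathbb Q(v,R)$, the exchange property of algebraic dependence shows that $\kappa$ is algebraic over $\mathbb Q(R)$.

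It follows that $I(v:\kappa)\lesssim0$. We also have $I(b_1^2:d_1)\lesssim0$. Lemma 8(a) gives $k\le K(d_1)\lesssim0$.

*Step 4: $X_1$ has an observed parent.* Let $n=K(v)$, and count $X_1$ among its own observed ancestors. Every parameter $p$ of such an ancestor occurs in the polynomial $v$, so $p$ is algebraic over $v$ and the other parameters. Independence gives $K(p)\lesssim n$. In particular, $k\lesssim n$.

Call a parameter *pinned* if it is algebraic over $\mathbb Q(R)$, and *free* otherwise. If $p$ is free, then $v$ is algebraic over $\mathbb Q(R,p)$ by exchange. So $K(p)\gtrsim K(v\mid R)\gtrsim n$. Every free parameter of an ancestor therefore has complexity $\approx n$.

Each ancestor $X_i$ has a free parameter. To see this, write $b_iZ+\epsilon_i=\alpha^\top X$, where $\alpha$ depends only on $\theta_i$. By (6),

$$b_i^2+d_i=v(\alpha^\top\gamma)^2+\alpha^\top\Psi\alpha.$$

Here $v\,\alpha^\top\gamma=\operatorname{Cov}(b_iZ+\epsilon_i,X_1)$ is positive for positive parameters. If all of $\theta_i$ were pinned, $v$ would be algebraic over $\mathbb Q(R)$, which it is not.

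So there are two distinct parameters $p,p'$ of complexity $\approx n$. Since $K(p,K(p))=K(p)+O(1)$, we have $K(n\mid p)\lesssim0$, and likewise for $p'$. By (1), $K(n)\lesssim0$.

Choose an ancestor $X_j$ without observed parents, so that $j\ne1$. Let $\pi_i$ be the total effect of $X_i$ on $X_1$, with $\pi_1=1$, and put $\zeta=\sum_{i\ne j}\pi_ib_i$. Then

$$v=\pi_j^2(d_j+b_j^2)+2\pi_j\zeta b_j+v_0,\qquad \Sigma_{1j}=\pi_j(d_j+b_j^2)+\zeta b_j,\tag{7}$$

where $\pi_j,\zeta,v_0$ do not involve $b_j$ or $d_j$. The parameter $d_1$ occurs only in $v_0$, as a summand.

In each of the two cases below we find $\xi\in\ell$ satisfying the hypotheses of Lemma 11 and $K(\ell)\gtrsim n+k$. Either conclusion of the lemma then gives $k\lesssim0$.

*Case A: both $b_j$ and $d_j$ are free.* Take $\xi=(b_j,d_j+b_j^2)$, so that $K(\xi)\lesssim2n$. By (7), it lies on the line

$$\ell:\quad \xi_2=-\frac{2\zeta}{\pi_j}\xi_1+\frac{v-v_0}{\pi_j^2}.$$

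Let $\eta$ collect all parameters except $b_j,d_j$. The line is computable from $(\eta,v)$, so

$$K(\xi\mid\ell)\gtrsim K(\xi\mid\eta)-K(v)\gtrsim n.$$

Given all parameters except $b_1$ and $d_j$, the slope determines $b_1$, and the intercept then determines $d_j$. Hence $K(\ell)\gtrsim K(d_j)+K(b_1)\gtrsim n+k$.

*Case B: exactly one of them is free.* Call it $p$. Write $b_j^2+d_j=y+y_0$, where $y$ is the summand involving $p$. Take $\xi=(v,y)$, so that $K(\xi)\lesssim2n$. By (6), it lies on

$$\ell:\quad\xi_2=\gamma_j^2\xi_1+\Psi_{jj}-y_0.$$

Since $y_0$ is algebraic over $\mathbb Q(R)$, we have $K(\ell\mid R)=O(1)$. Hence $K(\xi\mid\ell)\gtrsim K(v\mid R)\gtrsim n$.

Now suppose we know $\ell$ and all parameters except $p$ and $d_1$. The slope gives $\gamma_j\ne0$ up to sign. The intercept equals $y-\gamma_j\Sigma_{1j}$. By (7), this is a polynomial in $p$ of degree one or two with known coefficients and leading coefficient $1-\gamma_j\pi_j$. That coefficient is a nonzero function, since it tends to one as $d_1\to\infty$. We thus obtain $p$ with $O(1)$ more bits, then $\Sigma_{1j}$, then $v=\Sigma_{1j}/\gamma_j$, and finally $d_1$. Hence $K(\ell)\gtrsim K(p)+K(d_1)\gtrsim n+k$. □

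*Proof of Theorem 5.* Use the order from the definition of near completeness. Write

$$E[Z_r\mid X_1,\dots,X_{i-1}]=\sum_{j<i}g^{(i)}_{jr}X_j,$$

and let $\Omega^{(i)}$ be the corresponding conditional covariance of $Z$. These are rational functions of $\theta_1,\dots,\theta_{i-1}$, and

$$\beta_{ji}=a_{ji}+\sum_rg^{(i)}_{jr}b_{ri},\qquad w_i=d_i+\sum_{r,r'}\Omega^{(i)}_{rr'}b_{ri}b_{r'i}.$$

Absent edges have weight zero, and $\beta_{ji}=0$ between different components of $G$.

List the parameters node by node, with the $b_{ri}$ first within each node. Map $a_{ji}$ to $\beta_{ji}$ and $d_i$ to $w_i$. If $X_i$ has an earlier non-parent $X_j$ in its component and $g^{(i)}_{jr}$ is not identically zero, map $b_{ri}$ to $g^{(i)}_{jr}b_{ri}$. There is at most one such $j$. Otherwise, map $b_{ri}$ to itself.

This map $\theta\mapsto y$ is triangular. Apply Lemma 7 with $2k$ in place of $k$. Each entry of $(\mu_1,\dots,\mu_m)$ that is not identically zero is the sum of a nonempty group of entries of $y$, and these groups are disjoint. The sums therefore have defect $O(\log k)$. Each has complexity at least $2k-O(\log k)$, because it determines any one of its summands given the others.

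These sums are the parameters of a model without latent variables that generates $P(X)$. By Lemma 9, both models are faithful for large $k$. □

*Proof of Proposition 6.* Give $X_1,X_2,X_3$ no observed parents, and give $X_i$ the parents $X_1,\dots,X_{i-2}$ for $i\ge4$. There are $s(s-3)/2$ extra edges and $N=s(s+1)/2$ parameters.

On $[1,2]^N$, the map $\theta\mapsto\mu$ is smooth and has a left inverse that is smooth near its image. Indeed, $b_1^2=\Sigma_{12}\Sigma_{13}/\Sigma_{23}$ and its analogues recover the first three mechanisms. Then (4) recovers the others in turn, starting from $\beta_{i-1,i}=b_iq^Wt_{i-1}$. By compactness, the map is bi-Lipschitz.

Choose $\theta\in2^{-k}\mathbb Z^N\cap[1,2]^N$ with $K(\theta)\ge Nk$. Round the $N$ entries of $\mu$ to the same grid, and call the result $\tilde\mu$. Only $O(1)$ grid points $\theta$ give the same $\tilde\mu$, so $K(\tilde\mu)\ge Nk-O(\log k)$. Every entry of $\theta$ and $\tilde\mu$ has complexity at most $k+O(\log k)$. This proves the independence claims.

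The unconfounded model $\tilde\mu$ has covariance within $O(2^{-k})$ of that of $\theta$, and both lie in a fixed compact set of positive definite matrices. Their Kullback–Leibler divergence is thus $O(4^{-k})$. Pinsker's inequality gives the bound for $n$ samples. □

*Proof of Lemma 7.* Choose a compact rational box $\prod_pI_p\subseteq U$ with nonempty interior on which all $g_p$ are defined, no coordinate vanishes, and no multiplicative $g_p$ vanishes. Let $J_p$ be a compact rational interval of positive length containing the range of $g_p$, and avoiding zero in the multiplicative case. Write $\circ$ for the operation used in coordinate $p$.

We claim that there is a constant $C$ such that every nonempty finite $T\subseteq J_p\cap\mathbb Q$ admits a nonempty finite $F\subseteq I_p\cap\mathbb Q$ with

$$|F\circ T|\le C|F|.$$

In the multiplicative case, pass to logarithms of absolute values. In either case we then work in a dense subgroup of $(\mathbb R,+)$, with fixed intervals $I$ and $J$.

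The $n$-fold sumset of $T$ has at most $(n+1)^{|T|}$ elements. It cannot double at every step, so some such sumset $D$ satisfies $|D+T|\le2|D|$. Cut $D$ into pieces $D_h$ using consecutive half-open intervals of length $|I|/2$. Each number lies in at most $C'=2|J|/|I|+2$ of the sets $D_h+T$. Therefore

$$\sum_h|D_h+T|\le2C'\sum_h|D_h|.$$

Some nonempty piece satisfies $|D_h+T|\le2C'|D_h|$. By density, a group element translates it into $I$. This proves the claim.

Now construct $F_1,\dots,F_N$ in order. Let $T_p\subseteq J_p\cap\mathbb Q$ contain all values of $g_p$ on $F_1\times\dots\times F_{p-1}$, enlarged to have at least $C2^{2k}$ elements. Let $F_p$ be as in the claim, so that $|F_p|\ge|T_p|/C\ge2^{2k}$. By exhaustive search, all these sets are computable from $k$.

Choose $x\in\prod_pF_p$ with $K(x)\ge\sum_p\log|F_p|$, which exists by counting. Since $x_p\in F_p$ and $y_p\in F_p\circ T_p$,

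$$K(x_p),\ K(y_p)\le\log|F_p|+O(\log k).$$

The triangular map is computably invertible on the box, so $K(y)=K(x)+O(1)$. Both tuples therefore have defect $O(\log k)$. By subadditivity, their $p$-th entries have complexity at least $\log|F_p|-O(\log k)$, which is at least $k$ for large $k$. □

### A.3 APPROXIMATING PROGRAMS

For a rational tuple $z$, let $K_{\rm app}(z)$ be the length of a shortest program that approximates it to any requested precision. Approximating a Gaussian density is computably equivalent to approximating its parameters. Let $K'$ be complexity relative to the halting problem. This oracle decides whether an approximated tuple equals a given rational one. Hence $K'\le K_{\rm app}\le K$ up to constants.

In the proofs of Lemma 7 and Theorem 3(a), the same counting lets us choose $x$ with the required lower bound on $K'(x)$. Then $K(x)-K'(x)=O(\log k)$. Let $z$ be any rational tuple obtained from $x$ by a fixed computable map. The oracle computes $K(z)$, so

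$$K'(x)\le K'(z)+K(x)-K(z)+O(1).$$

It follows that $K(z)-K_{\rm app}(z)=O(\log k)$. Theorems 3 and 5 therefore also hold with $K_{\rm app}$ in place of $K$. The same choice of $\theta$ works for Proposition 6, at the cost of a further $O(\log k)$ bits to specify the grid.
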